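# Elementary Proofs for Retrieval-Augmented Task Adaptation of Vision-Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A vision-language model can be adapted to a new task by averaging its zero-shot logits with logits computed from retrieved images. Ming and Li (2024) support this practice with two theorems, one on cross-entropy risk and one on classification error. We give short proofs of both that rely on no outside theorem. The first uses monotonicity, the inequality "chord ≤ tangent", and one convexity estimate. It improves the constant and removes a factor $\sqrt C$, where $C$ is the number of classes. The second reduces to a single inclusion of events. Each original statement needs a mild condition that was left implicit. We state such conditions and show by example that they cannot be dropped.

## 1 Introduction

Contrastive models such as CLIP (Radford et al., 2021) classify an image by comparing its feature with text features of the class names. When labeled data are scarce, one can retrieve related images from a large database, store their features in a cache, and combine the cache with the zero-shot classifier (Zhang et al., 2022; Udandarao et al., 2023).

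Ming and Li (2024) analyze this pipeline in two main results. Their Theorem 4.1 bounds the excess cross-entropy risk by a modality gap, a sampling error and a retrieval shift. Its proof computes the gradient of the loss, confines the logits to a cube, and imports a vector Bernstein inequality. Their Theorem 4.2 bounds the error of the logit ensemble. Its proof decomposes the accuracy into conditional probabilities and runs a three-case argument on each of two events. ***We ask how little of this is needed.***

Two observations shorten the proofs. **(1)** Cross-entropy is an increasing function of the logit differences, so it suffices to control one class at a time. No derivative is needed, and no sum over classes appears. **(2)** If two numbers are at most $M$ and have a nonnegative sum, then both are at least $-M$. This replaces the whole case analysis.

Our contributions are as follows:

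- We prove the risk bound from first principles and in a sharper form (**Theorem 3.1**). The proof also handles the normalization of the cache, a step the original passes over.
- We prove the ensemble bound, with its original constants, by one inclusion of events (**Theorem 3.2**).
- We show that both original statements fail in extreme configurations when read with no further condition (Section 4). The restrictions in our theorems therefore cannot be removed outright by any proof.

## 2 Adaptation with a Retrieved Cache

We work in the model of Ming and Li (2024, Appendix D). Features are unit vectors in $\mathbb R^d$, the norm $\|\cdot\|$ is Euclidean, and there are $C\ge2$ classes. Every mean that we normalize is assumed to be nonzero.

**Zero-shot inference.** A test sample has feature $\mathbf z$ and label $y\in[C]$. The text features form the matrix $\mathbf T=[\mathbf t_1,\dots,\mathbf t_C]$, and the zero-shot logits are $\mathbf T^\top\mathbf z$.

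**Building the cache.** Each class $c$ has a fixed query. This is $\mathbf t_c$ for text-to-image (T2I) retrieval, and a seed image feature $\mathbf s_c$ for image-to-image (I2I) retrieval. The query returns features $\mathbf k_{c,1},\dots,\mathbf k_{c,K}$. Let $\bar{\mathbf k}_c$ be their normalized average, and let $\bar{\mathbf K}=[\bar{\mathbf k}_1,\dots,\bar{\mathbf k}_C]$.

**Logit ensemble.** For $\alpha,\gamma\ge0$ with $\alpha+\gamma=1$, the adapted classifier is $f=(\alpha\mathbf T+\gamma\bar{\mathbf K})^\top\mathbf z$. The cross-entropy loss and the risk are
$$\ell(\mathbf v,y)=\log\sum_{j}e^{v_j-v_y},\qquad \mathcal R(\mathbf Q)=\mathbb E\,\ell(\mathbf Q^\top\mathbf z,y).$$
A classifier is correct when $y$ has strictly the largest logit, and $\mathcal R_{0-1}$ is its probability of error. Both risks average over the test sample with the cache held fixed.

## 3 Theoretical Analysis

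We first fix the quantities in the bounds and then state the two results. Complete proofs are in Appendix A.

### 3.1 Problem Setup

**Target geometry.** Let $\bar{\mathbf s}_c$ be the normalization of $\mathbb E[\mathbf z\mid y=c]$, and let $\bar{\mathbf S}=[\bar{\mathbf s}_1,\dots,\bar{\mathbf s}_C]$. Fix $\kappa>0$. The class separation, modality gap and outlier rate are
$$\nu=1-\max_{i\ne j}\bar{\mathbf s}_i^\top\bar{\mathbf s}_j,\qquad \tau=\max_{i\neq j}(\mathbf t_j-\mathbf t_i)^\top\bar{\mathbf s}_i,\qquad \rho_c=\max_i\Pr(\|\mathbf z-\bar{\mathbf s}_i\|\ge\kappa\mid y=i).$$

**Assumption 1 (Retrieval clusters).** The database consists of clusters. The center of a cluster is its normalized mean. Each cluster lies within distance $\kappa$ of its center, and distinct centers have inner product at most $1-\nu$. A query returns independent draws from its closest cluster. We write $\mathbf m_c$ for the mean of the cluster selected by class $c$, and $\mathbf u_c=\mathbf m_c/\|\mathbf m_c\|$ for its center.

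**Assumption 2 (Seeds).** Each seed satisfies $\|\mathbf s_c-\bar{\mathbf s}_c\|\le\kappa$ and lies in the support of the database. Hence $\|\mathbf s_c-\mathbf u_c\|\le\kappa$ under I2I retrieval.

These are the assumptions of Ming and Li in the form their proofs use. In particular, those proofs treat $\kappa$ as a true radius for the retrieval clusters, while the target distribution may have outliers.

**Retrieval shift.** For either retrieval method, let
$$\xi=\max_c(1-\mathbf u_c^\top\bar{\mathbf s}_c)=\tfrac12\max_c\|\mathbf u_c-\bar{\mathbf s}_c\|^2 .$$

**Shared confusion.** Let $E_1$ be the event that $\mathbf T^\top\mathbf z$ and $\bar{\mathbf K}^\top\mathbf z$ are both wrong. Let $E_2$ be the event that only the former is correct, and $E_3$ the event that only the latter is. With $\phi(\mathbf v,y,M)=\{j:v_y-v_j\le M\}$, define
$$F_M=\{\phi(\mathbf T^\top\mathbf z,y,M)\cap\phi(\bar{\mathbf K}^\top\mathbf z,y,M)\ne\{y\}\},\qquad \rho_d(M)=\Pr(F_M\mid E_2\cup E_3).$$
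If $\Pr(E_2\cup E_3)=0$, we set $\rho_d=0$.

### 3.2 Main Results

Theorem 4.1 of Ming and Li asserts that, with probability at least $1-\delta$ and with $L=\sqrt{e^2+1}$,
$$\mathcal R(\alpha\mathbf T+\gamma\bar{\mathbf K})-\mathcal R(\bar{\mathbf S})\le L\left(\alpha\,\mathbb E\|(\mathbf T-\bar{\mathbf S})^\top\mathbf z\|+\gamma\kappa\sqrt{\frac{8C}{K}\log\frac C\delta}+\gamma\sqrt{2C\xi}\right).\tag{1}$$
The original leaves $\mathbf z$ free on the right. We write the expectation, and our proof also gives the inequality for the loss at each $(\mathbf z,y)$. Their appendix normalizes the columns of $\bar{\mathbf K}$ and $\bar{\mathbf S}$, while their main text does not. We treat both conventions.

**Theorem 3.1 (Risk of retrieval-augmented adaptation).** *Let Assumption 1 hold, for T2I or I2I retrieval, and let $0<\delta<1$.*

*(a) Normalized means. If $r:=1-\kappa^2/2>0$, then with probability at least $1-\delta$,*
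$$\mathcal R(\alpha\mathbf T+\gamma\bar{\mathbf K})-\mathcal R(\bar{\mathbf S})\le 2\Bigg(\alpha\underbrace{\mathbb E\|(\mathbf T-\bar{\mathbf S})^\top\mathbf z\|_\infty}_{\text{modality gap}}+\gamma\underbrace{\frac\kappa r\sqrt{\frac2K\log\frac{2C}\delta}}_{\text{sampling}}+\gamma\underbrace{\sqrt{2\xi}}_{\text{shift}}\Bigg).\tag{2}$$
*This implies (1) for every $L\ge2$ with $Lr\ge\sqrt{2/C}$. In particular, (1) holds with $L=2$ whenever $\kappa^2\le2-\sqrt{2/C}$, which includes all $\kappa\le1$.*

*(b) Plain means. Suppose that $\bar{\mathbf k}_c$ and $\bar{\mathbf s}_c$ are left unnormalized, and that correspondingly $\xi=\frac12\max_c\|\mathbf m_c-\bar{\mathbf s}_c\|^2$. Then for every $\kappa$, (1) holds with $L=2$ with probability at least $1-\delta$.*

**Interpretations:** Bound (2) has the same three terms as (1), but $C$ now appears only inside a logarithm. The retrieval methods differ through $\xi$. For I2I retrieval $\xi\le2\kappa^2$, while a text query that selects a different cluster from the seed gives $\xi\ge\nu-2\kappa$ (Appendix A.1). Both estimates are vacuous for $\kappa\ge1$, so part (a) covers the whole range in which they are informative.

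**Theorem 3.2 (Error of the logit ensemble).** *Let Assumptions 1 and 2 hold, with I2I retrieval and $\alpha=\gamma=\frac12$. Fix any realization of the cache, and suppose that at least one of the following holds:*

*(i) $\|\bar{\mathbf k}_c-\bar{\mathbf s}_c\|\le2\kappa$ for all $c$; (ii) $\nu\le1$; (iii) $\kappa\le\frac14$.*

*Then, with $M=\max\{6\kappa-\nu,\,2\kappa+\tau\}$,*
$$\mathcal R_{0-1}(f)\le\Pr(E_1)+\big(\Pr(E_2)+\Pr(E_3)\big)\rho_d(M)+\rho_c.\tag{3}$$
*With none of (i)–(iii), inequality (3) still holds for $M=\max\{8\kappa-\nu,\,2\kappa+\tau\}$.*

**Interpretations:** Inequality (3) is Theorem 4.2 of Ming and Li, in the precise form given in their appendix. Condition (i) is the one under which their margin calculation yields $6\kappa-\nu$. It holds for the cluster centers $\mathbf u_c$, but need not hold for a sampled cache. Conditions (ii) and (iii) give the same bound for every sampled cache. Condition (ii) asks only that some two class directions have a nonnegative inner product. This is expected for CLIP, whose image features occupy a narrow cone (Liang et al., 2022).

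## 4 Discussion of Assumptions

**Normalization needs a bound on the radius.** A cluster that nearly fills a hemisphere can have a mean close to zero, and normalizing then magnifies the sampling noise without limit. Example B.1 uses this to make (1) fail with probability one, for $\kappa$ close to $\sqrt2$. The original proof misses the effect because it applies an inequality for plain averages to normalized ones.

**A sampled cache is not its population mean.** The assumptions place $\mathbf u_c$ within $2\kappa$ of $\bar{\mathbf s}_c$, but they place $\bar{\mathbf k}_c$ only within $3\kappa$. In Example B.2 all the original assumptions hold and (i)–(iii) all fail. With positive probability over the cache, the right side of (3) is $0$ while the error is $1/4$.

Thus neither original statement is true without some condition. We do not claim that our sufficient conditions mark the exact boundary of validity.

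## 5 Related Works

**Theory of cache-based adaptation.** The model and both target inequalities are due to Ming and Li (2024), and we know of no other proof of them. From their argument we keep the split into modality, sampling and shift terms, the union bound over classes, and the estimate $2\kappa+\tau$. Goswami et al. (2026) and Li et al. (2026) study blends of text and image prototypes through bias and variance. Tamim et al. (2026) give pointwise margin conditions for fusing cache and zero-shot logits. These works concern different bounds.

**Lipschitz losses and concentration.** It is known that cross-entropy is 2-Lipschitz in the maximum norm (see Reeve and Kabán, 2020; Gonon et al., 2023). Lemma A.1 is the Euclidean, independent case of Pinelis (1994, Theorem 3.5), who also works with the hyperbolic cosine of the norm. The chord argument by which we prove it goes back to Hoeffding (1963). We claim neither tool as new, and we prove both so that no difficulty is left in a citation. In particular, we do not use the vector Bernstein inequality of Kohler and Lucchi (2017), on which the original proof depends.

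## 6 Conclusion

Both guarantees for retrieval-augmented adaptation have short elementary proofs. Working class by class removes the gradient calculation and the factor $\sqrt C$ from the risk bound. Looking at the class responsible for an error removes the case analysis from the ensemble bound. The proofs also show where conditions on the feature geometry are needed.

# Appendix

## A Proofs

### A.1 Main Results and Analysis

**Proof of Theorem 3.1.** Changing each logit by at most $\varepsilon$ raises each exponent $v_j-v_y$ by at most $2\varepsilon$, and so raises $\ell$ by at most $2\varepsilon$. Since $\alpha+\gamma=1$, the ensemble logits differ from $\bar{\mathbf S}^\top\mathbf z$ by $\alpha(\mathbf T-\bar{\mathbf S})^\top\mathbf z+\gamma(\bar{\mathbf K}-\bar{\mathbf S})^\top\mathbf z$. Hence
$$\mathcal R(\alpha\mathbf T+\gamma\bar{\mathbf K})-\mathcal R(\bar{\mathbf S})\le2\alpha\,\mathbb E\|(\mathbf T-\bar{\mathbf S})^\top\mathbf z\|_\infty+2\gamma\max_c\|\bar{\mathbf k}_c-\bar{\mathbf s}_c\|.\tag{4}$$

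(a) Fix $c$ and write $\mathbf k_{c,i}=p_i\mathbf u_c+X_i$ with $X_i\perp\mathbf u_c$. From $\|\mathbf k_{c,i}-\mathbf u_c\|\le\kappa$ we get $p_i\ge r$ and $\|X_i\|\le\kappa$. Also $\mathbb EX_i=0$, because the cluster mean is parallel to $\mathbf u_c$. The angle $\theta$ between $\bar{\mathbf k}_c$ and $\mathbf u_c$ is acute, so
$$\|\bar{\mathbf k}_c-\mathbf u_c\|\le\theta\le\tan\theta=\frac{\|\sum_iX_i\|}{\sum_ip_i}\le\frac\kappa r\sqrt{\frac2K\log\frac{2C}\delta}.$$
By Lemma A.1, the last step fails with probability at most $\delta/C$. Take a union bound over $c$, add $\|\mathbf u_c-\bar{\mathbf s}_c\|\le\sqrt{2\xi}$, and substitute in (4). This gives (2).

To deduce (1), note that $C/\delta\ge2$ gives $\log(2C/\delta)\le2\log(C/\delta)$. The sampling term of (2) is therefore at most $(4/r)\gamma\kappa\sqrt{\log(C/\delta)/K}$, and $4/r\le L\sqrt{8C}$ by hypothesis. The other two terms are bounded by their counterparts in (1), since $L\ge2$.

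(b) Apply Lemma A.1 to $X_i=\mathbf k_{c,i}-\mathbf m_c$, whose norm is at most the cluster diameter $2\kappa$. With probability at least $1-\delta$, every $c$ satisfies
$$\|\bar{\mathbf k}_c-\mathbf m_c\|\le2\kappa\sqrt{\frac2K\log\frac{2C}\delta}\le\kappa\sqrt{\frac{8C}K\log\frac C\delta}.$$
Add $\|\mathbf m_c-\bar{\mathbf s}_c\|\le\sqrt{2\xi}$ and substitute in (4). ∎

**Remarks:** Under I2I retrieval, Assumption 2 gives $\|\mathbf u_c-\bar{\mathbf s}_c\|\le2\kappa$, so $\xi\le2\kappa^2$. If the text query selects a different center $\mathbf u'$, then $\mathbf u'^\top\bar{\mathbf s}_c\le\mathbf u'^\top\mathbf u_c+2\kappa\le1-\nu+2\kappa$, so the T2I shift is at least $\nu-2\kappa$. These are Ming and Li's estimates. They compare the two upper bounds on the risk, and the theorem does not use them.

**Proof of Theorem 3.2.** Call a test sample an inlier if $\|\mathbf z-\bar{\mathbf s}_y\|<\kappa$. For $j\ne y$, put
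$$a_j=(\mathbf t_j-\mathbf t_y)^\top\mathbf z,\qquad b_j=(\bar{\mathbf k}_j-\bar{\mathbf k}_y)^\top\mathbf z .$$
We check below that $a_j,b_j\le M$ on inliers.

Suppose that the ensemble errs on an inlier. Then $a_j+b_j\ge0$ for some $j\ne y$, so the two classifiers are not both correct. Moreover,
$$-a_j\le b_j\le M\quad\text{and}\quad-b_j\le a_j\le M,$$
so $j$ lies in both sets $\phi$ and $F_M$ occurs. Therefore
$$\{f\text{ errs}\}\subseteq E_1\cup\big((E_2\cup E_3)\cap F_M\big)\cup\{\text{not an inlier}\}.$$
Taking probabilities gives (3).

It remains to bound $a_j$ and $b_j$. Replacing $\mathbf z$ by $\bar{\mathbf s}_y$ gives $a_j\le\tau+2\kappa$. Next, let $x=\min\{2,\ \kappa+\max_c\|\bar{\mathbf k}_c-\bar{\mathbf s}_c\|\}$. Comparing $\bar{\mathbf k}_j^\top\mathbf z$ with $\bar{\mathbf s}_j^\top\bar{\mathbf s}_y$, and using that all vectors are unit vectors, we get
$$\bar{\mathbf k}_j^\top\mathbf z\le\min\{1,\,1-\nu+x\},\qquad \bar{\mathbf k}_y^\top\mathbf z=1-\tfrac12\|\bar{\mathbf k}_y-\mathbf z\|^2\ge1-\tfrac12x^2 .$$
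Subtracting,
$$b_j+\nu\le\min\{\nu,x\}+\tfrac12x^2\le2x.\tag{5}$$
Under (i) we have $x\le3\kappa$, so $b_j\le6\kappa-\nu$.

Without (i), we still have $x\le4\kappa$. This is trivial for $\kappa\ge1$. For $\kappa<1$, the sum $\sum_i\mathbf k_{c,i}$ has norm at most $K$ and inner product at least $K(1-\kappa^2/2)>0$ with $\mathbf u_c$. Hence $\|\bar{\mathbf k}_c-\mathbf u_c\|\le\kappa$, and Assumption 2 gives $\|\bar{\mathbf k}_c-\bar{\mathbf s}_c\|\le3\kappa$. So (5) always yields $b_j\le8\kappa-\nu$.

Under (ii) or (iii) we also have $\min\{\nu,x\}\le1$. The middle expression in (5) is then at most $\min\{1,x\}+\frac12x^2\le\frac32x\le6\kappa$. Here we used $x^2\le x$ on $[0,1]$ and $(x-1)(x-2)\le0$ on $[1,2]$. ∎

### A.2 Auxiliary Lemma

**Lemma A.1 (Vector Hoeffding inequality).** *Let $X_1,\dots,X_K\in\mathbb R^d$ be independent and centered, with $\|X_i\|\le B$. For every $t>0$,*
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2e^{-t^2/(2KB^2)}.$$

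**Proof.** Let $\lambda>0$. The function $h(s)=\cosh(\lambda\sqrt s)$ is a power series in $s$ with positive coefficients, so it is increasing and convex on $[0,\infty)$. Fix a vector $\mathbf w$ of norm $a$. Then
$$\|\mathbf w+X_i\|^2\le Y:=a^2+B^2+2\mathbf w^\top X_i .$$
The variable $Y$ lies in $[(a-B)^2,(a+B)^2]$, and its mean is the midpoint of this interval. Bounding $h$ by its chord gives
$$\mathbb E\cosh(\lambda\|\mathbf w+X_i\|)\le\tfrac12\cosh(\lambda(a-B))+\tfrac12\cosh(\lambda(a+B))=\cosh(\lambda a)\cosh(\lambda B).$$
Conditioning on the earlier terms and iterating, we obtain
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_iX_i\Big\|\Big)\le\cosh^K(\lambda B)\le e^{K\lambda^2B^2/2}.$$
Apply Markov's inequality, using $\cosh(\lambda t)\ge\frac12e^{\lambda t}$ and $\lambda=t/(KB^2)$. ∎

## B Counterexamples to the Unrestricted Statements

The proofs above do not use this section. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta,0)$. Both examples have two equally likely classes and use I2I retrieval.

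**Example B.1 (Inequality (1), normalized means).** Take $\alpha=0$ and $\gamma=1$. Fix $\delta$, and choose an odd $K$ so large that $L\sqrt{(32/K)\log(2/\delta)}<\frac12$.

Let the two classes be point masses at $\mathbf e(0)$ and $-\mathbf e(0)$. For $\theta<90^\circ$, let the first cluster be uniform on $\{\mathbf e(\theta),\mathbf e(-\theta)\}$, and let the second be its negative. Use the seeds $\pm\mathbf e(\theta)$ and any $\kappa\in(2\sin(\theta/2),\sqrt2)$. Both assumptions hold and $\xi=0$, so the right side of (1) is below $\frac12$.

Because $K$ is odd, each retrieved sum has a second coordinate of absolute value at least $\sin\theta$. Its first coordinate is $\pm K\cos\theta$. Thus $|\bar{\mathbf k}_c^\top\mathbf e(0)|\le K\cot\theta$ for every draw. As $\theta\uparrow90^\circ$, the left side of (1) tends, uniformly over draws, to
$$\log2-\log(1+e^{-2})>0.56 .$$
So (1) fails with probability one when $\theta$ is close enough to $90^\circ$.

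The example also shows why clusters cannot be allowed arbitrary mass outside radius $\kappa$. Add atoms of sufficiently small mass at $\pm\mathbf e(0)$ and use them as seeds. Then (1) fails with probability close to one, however small $\kappa$ is.

**Example B.2 (Inequality (3), sampled cache).** Take $\kappa=0.52>2\sin15^\circ$ and the following configuration.

| | Class 1 | Class 2 |
|---|---|---|
| Target (uniform on) | $\mathbf e(-30^\circ),\ \mathbf e(30^\circ)$ | $\mathbf e(150^\circ)$ |
| Cluster (uniform on) | $\mathbf e(-90^\circ),\ \mathbf e(-30^\circ)$ | $\mathbf e(60^\circ),\ \mathbf e(120^\circ)$ |
| Seed | $\mathbf e(-30^\circ)$ | $\mathbf e(120^\circ)$ |
| Text feature | $\mathbf n+0.65\,\mathbf e(30^\circ)$ | $\mathbf n-0.65\,\mathbf e(30^\circ)$ |

Here $\mathbf n=(0,0,\sqrt{1-0.65^2})$. Both assumptions hold, and each text query selects a different cluster from its seed. We have $\rho_c=0$, $\nu=1+\sqrt3/2$ and $\tau=-0.65$, so $M=6\kappa-\nu<1.26$.

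With probability $4^{-K}$, the cache is $\bar{\mathbf k}_1=\mathbf e(-90^\circ)$ and $\bar{\mathbf k}_2=\mathbf e(60^\circ)$. For this cache, the test points $\mathbf e(-30^\circ)$ and $\mathbf e(150^\circ)$ both have $(a_j,b_j)=(-0.65,-0.5)$, so both classifiers are correct on them.

The remaining point $\mathbf e(30^\circ)$ has $a_2=-1.3$ and $b_2=(1+\sqrt3)/2>1.36$. It lies in $E_2$, and the ensemble misclassifies it. Since $1.3>M>0$, the event $F_M$ does not occur there. Hence $\Pr(E_1)=\rho_d(M)=\rho_c=0$, while $\mathcal R_{0-1}(f)=1/4$.
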